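# A learned Hastings ratio for adaptive Metropolis algorithms without diminishing adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Metropolis algorithm whose proposal keeps reacting to the recent history is in general biased. We introduce the Learned Hastings (LH) algorithm, which removes this bias through the acceptance probability and puts no condition on how the adaptive proposals are generated. A fixed, arbitrarily small fraction of its steps are ordinary Metropolis steps. The other steps are confined to sets that increase to the support, and use a Hastings factor computed from counts of earlier moves. No proposal density is evaluated.

For every target density on $\mathbb R^d$ and every adaptation, we prove the strong law of large numbers for bounded continuous functions. It holds for bounded measurable functions when the proposal densities are bounded. For slowly adapting symmetric proposals, including that of the Adaptive Metropolis algorithm, the factor eventually equals one. If the support is bounded and the target and proposal densities are bounded above and below on it, the rule learns the Metropolis–Hastings acceptance probability of any fixed unknown proposal. In the same setting it corrects the regularized Adaptive Proposal algorithm with window $H$ by changing acceptance probabilities by $O(1/H)$ in root mean square. If such a target is also Lipschitz, the error for Lipschitz integrands is $n^{-1/\max(d,2)}$ up to logarithms. For $d\ge2$ this worst-case exponent is optimal among rules that asymptotically leave non-adaptive Metropolis chains alone.

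2020 Mathematics Subject Classification: 65C05, 65C40, 60J22.

Keywords: adaptive MCMC, detailed balance, diminishing adaptation, ergodicity, Metropolis–Hastings algorithm

## 1 Introduction

The Adaptive Metropolis (AM) algorithm of [Haario *et al.* 2001] computes its proposal covariance from the whole history of the chain. Its predecessor, the Adaptive Proposal (AP) algorithm of [Haario *et al.* 1999], uses only the last $H$ states. A short memory lets the proposal follow the local shape of the target, but it also distorts the limit distribution. In the example that closes the AM paper the relative error is 13%.

Most of the later theory avoids this effect by asking for two things. The adaptation must die out, at least on average, and the chain must be stable in some sense. See [Andrieu and Moulines 2006], [Roberts and Rosenthal 2007], [Saksman and Vihola 2010], and the recent treatments [Laitinen and Vihola 2024] and [Chotard 2026]. The adaptation need not die out if it is made only at regeneration times [Gilks *et al.* 1998], or if an independence proposal is adapted without using the current state [Holden *et al.* 2009]. In each case the adaptation is restricted to suit the acceptance rule.

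Here we leave the adaptation free and change the acceptance rule. The purpose of the Hastings ratio is to make moves from $x$ to $y$ as frequent as moves from $y$ to $x$. When the proposal depends on the history, there is no usable formula for a ratio that achieves this. The two frequencies can still be observed, however. The Learned Hastings (LH) algorithm counts its adaptive moves in both directions and penalizes the direction that is ahead. A fixed fraction of ordinary Metropolis steps ties the resulting equilibrium to the target. The adaptive moves are confined to explicit sets that increase to the support.

Our main result, Theorem 1, says that *the empirical distribution of the LH chain converges almost surely to the target, for every target density on $\mathbb R^d$ and every adaptation*. We assume no diminishing adaptation, containment, tail condition or smoothness. The adaptive proposals need not be symmetric or have densities.

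A rule that rejected all adaptive candidates would have this property too, so we also show that the correction is no stronger than it should be.

- For any target and any slowly adapting symmetric proposal, such as that of AM, the Hastings factor is eventually equal to one (Theorem 6).
- Suppose that the support is bounded and that the target and proposal densities are bounded above and below on it. Then LH finds the Metropolis–Hastings acceptance probabilities of an unknown state-dependent proposal. It changes those of the regularized AP algorithm by only $O(1/H)$ in root mean square (Theorem 7 and Corollary 8).
- If such a target is also Lipschitz, the error for Lipschitz integrands is $n^{-1/\max(d,2)}$ up to logarithms, uniformly over all adaptations (Corollary 3). No rule that asymptotically leaves non-adaptive Metropolis chains alone can guarantee better than $n^{-1/d}$ (Theorem 9).

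Thus diminishing adaptation can be dispensed with in the law of large numbers, but for $d\ge3$ such rules must give up the rate $n^{-1/2}$ in the worst case. We do not prove a central limit theorem or a gain in asymptotic variance. Our constants are chosen for the proofs and have not been tuned numerically.

Several ingredients come from earlier work. A fixed component in the proposal is used in [Roberts and Rosenthal 2009], and adaptation confined to a compact set in [Craiu *et al.* 2015]. Penalties built from the history appear in [Wang and Landau 2001] and in the self-repellent samplers of [Doshi *et al.* 2023], [Hu *et al.* 2026] and [Ding and Anantharam 2026], where the underlying Markov kernel is known. In [Neklyudov *et al.* 2019] a classifier estimates the acceptance ratio of a fixed implicit proposal, which gives an approximate sampler. Our proofs use the distance potential of [Blackwell 1956], the Poisson equation method of [Andrieu and Moulines 2006], dyadic approximation as in [Dudley 1969], and the entropy production identity of [Schnakenberg 1976].

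Section 2 defines the algorithm. Section 3 derives its ergodicity from an auxiliary theorem, which is proved in Section 4. Section 5 compares LH with the usual acceptance rules, and the Appendix contains the lower bound.

## 2 Description of the algorithm

Let $\pi:\mathbb R^d\to[0,\infty)$ be a Borel function with finite positive integral, and put $S=\{x:\pi(x)>0\}$. We write $\pi(A)$ and $\pi(f)$ for probabilities and expectations under the normalized distribution. The chain starts from a point of $S$. After a translation and a rescaling of $\pi$ we may assume $X_0=0$ and $\pi(0)=1$. We call the target *regular* if $S$ is bounded and $0<\inf_S\pi\le\sup_S\pi<\infty$. Regularity is assumed only where we say so.

Step $t$ leads from $X_{t-1}$ to $X_t$. The steps with $2^{j-1}\le t<2^j$ form *epoch* $j$, and we then write $j=j(t)$. In epoch $j$ the adaptive moves take place in
$$K_j=\{x:\ |x|\le j,\ \ 1/j\le\pi(x)\le j\}.$$
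These sets increase to $S$. For a regular target they eventually equal $S$.

We first explain how moves are counted. For $x\in S$ put $\hat x=(x,\log\pi(x))\in\mathbb R^{d+1}$. A *cell of level* $l\in\{0,\dots,j\}$ is a nonempty set $\{x\in K_j:\hat x\in Q\}$, where $Q$ is a half-open dyadic cube of side $2^{-l}$. We add $K_j$ as the only cell of level $-1$, and regard cells of different levels as different. Every point of $K_j$ then lies in $j+2$ cells.

Let $\psi(x)$ be the unit vector with entries $(j+2)^{-1/2}1_A(x)$, indexed by the cells $A$. Put
$$\varphi(x,y)=\psi(x)\psi(y)^T-\psi(y)\psi(x)^T .$$
We use the Frobenius inner product and norm for matrices, so that $|\varphi|^2\le2$.

Fix $\beta\in(0,1)$. With probability $\beta$, independently of the past, step $t$ is *basic*. The candidate is then $Y_t=X_{t-1}+Z$, where $Z$ has the Cauchy density $q(z)\propto(1+|z|^2)^{-(d+1)/2}$. It is accepted with probability $\min(1,\pi(Y_t)/\pi(X_{t-1}))$.

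Otherwise the step is *adaptive*, and $Y_t$ is drawn from a distribution $Q_t$ that may depend on the past in any way. Let
$$W_t=\sum_s\varphi(X_{s-1},X_s),$$
where $s$ runs over the earlier adaptive steps of the current epoch in which the chain moved. Up to the factor $j+2$, the entry $W_t(A,B)$ is the number of these moves from $A$ to $B$ minus the number from $B$ to $A$. With
$$\eta_j=1/j,\qquad b_j=j^{2d+5}\,2^{j/2},$$
the *learned Hastings ratio* is
$$r_t(x,y)=\exp\Big(-\eta_j\Big(1-\frac{b_j}{|W_t|}\Big)_+\langle W_t,\varphi(x,y)\rangle\Big).\tag{1}$$
In particular $r_t\equiv1$ when $|W_t|\le b_j$. The candidate is accepted with probability $\alpha_t(X_{t-1},Y_t)$, where
$$\alpha_t(x,y)=\min\Big(1,\ r_t(x,y)\frac{\pi(y)}{\pi(x)}\Big)\quad\text{for }x,y\in K_j,\tag{2}$$
and $\alpha_t=0$ otherwise. Like an ordinary Hastings ratio, $r_t$ satisfies $r_t(x,y)r_t(y,x)=1$.

**Remark 1** A step needs one evaluation of $\pi$ and touches $O(\log^2t)$ entries of the sparse table $W_t$. The norm $|W_t|$ can be updated from the same entries. The distribution $Q_t$ is used only to draw $Y_t$.

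**Remark 2** Something like the basic steps is necessary, since no acceptance rule can repair an adaptation that always proposes the current point. The large threshold $b_j$ serves only to obtain Theorem 6. Theorems 1 and 7 and their corollaries hold with any smaller nonnegative threshold.

## 3 Ergodicity of the LH chain

Let $\mathcal F_t$ be the sigma algebra of everything generated up to the end of step $t$, including any auxiliary variables of the adaptation. An *adaptation* is any sequence of random probability measures $Q_t$ on $\mathbb R^d$ such that $Q_t$ is $\mathcal F_{t-1}$-measurable. A candidate is accepted when a fresh uniform variable $U_t$ falls below its acceptance probability.

The transition probability of a basic step is denoted by $P$. Its moves have the density
$$p(x,y)=q(y-x)\min(1,\pi(y)/\pi(x)).$$
We write $\bar f_n=n^{-1}\sum_{t=0}^{n-1}f(X_t)$, and $|A|$ for the Lebesgue measure of a set. The positive constants $c$ and $C$ may change from line to line. Unless we say otherwise, they depend only on $\pi$ and $\beta$.

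Fix $\kappa\ge0$ such that $V(x)=(1+|x|^2)^{\kappa/2}$ has $\pi(V)<\infty$. The choice $\kappa=0$ is always available.

**Theorem 1** *Let the target density and the adaptation be arbitrary, and let $f$ be measurable with $f/V$ bounded. Assume one of the following:*

*(a) $f$ is continuous $\pi$-almost everywhere;*

*(b) there is a constant $B$ with $Q_t(A)\le B|A|$ for all $t$ and all Borel sets $A\subset S$.*

*Then the LH chain satisfies $\bar f_n\to\pi(f)$ almost surely.*

We deduce this from a result on Metropolis chains that are interrupted by arbitrary but balanced moves.

**Theorem 2** *Let $(X_t)$ be a process on $S$ with $X_0=0$, some of whose steps are labelled basic. Let the process and the labels be adapted to $(\mathcal F_t)$, and assume (i)–(iii):*

*(i) Given $\mathcal F_{t-1}$, step $t$ is basic with probability $\beta$, and in that case $X_t$ has the distribution $P(X_{t-1},\cdot)$.*

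*(ii) In any other step either $X_t=X_{t-1}$, or both points lie in $K_{j(t)}$.*

*(iii) Let $\omega_j$ be the largest norm of the sum of $\varphi(X_{t-1},X_t)$ over the non-basic moves in an initial segment of epoch $j$. For some $\theta\in(0,1)$ we have $\omega_j=O(2^{\theta j})$ almost surely.*

*Then almost surely $\bar V_n\to\pi(V)$, and the empirical distribution of $\hat X_0,\dots,\hat X_{n-1}$ converges weakly to the image of $\pi$ under $x\mapsto\hat x$.*

*Suppose in addition that $\pi$ is regular and Lipschitz on $S$, and that $\mathbf E\omega_j\le Cj^{2d+5}2^{j/2}$. Then every 1-Lipschitz function $f$ with $|f|\le1$ satisfies*
$$\mathbf E|\bar f_n-\pi(f)|\le C\,n^{-1/\max(d,2)}(\log n)^{3d+9},\qquad n\ge2.\tag{3}$$

**Proof of Theorem 1.** Conditions (i) and (ii) hold by construction. To verify (iii), fix an epoch $j$ and put
$$\Psi(W)=\tfrac12\eta_j(|W|-b_j)_+^2.$$
This is $\eta_j/2$ times the squared distance to a ball, so $\nabla\Psi$ is $\eta_j$-Lipschitz. Formula (1) says that $\log r_t=-\langle\nabla\Psi(W_t),\varphi\rangle$. Hence
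$$\Psi(W_t+\varphi(x,y))\le\Psi(W_t)-\log r_t(x,y)+\eta_j.\tag{4}$$
If an adaptive candidate is accepted, then $U_t\le j^2r_t(X_{t-1},Y_t)$ by (2). Summing (4) over the accepted moves therefore gives
$$(\omega_j-b_j)_+^2\le2j\sum_{t:\,j(t)=j}\big(\log(1/U_t)+2\log j+1\big).\tag{5}$$
The right side does not involve the adaptation. The variables $\log(1/U_t)$ are independent and exponential, so $\omega_j\le b_j+O(j2^{j/2})$ almost surely. Thus Theorem 2 applies, and weak convergence proves the claim for bounded $f$ under (a).

Next assume (b), still with $f$ bounded. Fix $k\ge2$ and a Borel set $A\subset K_k$. From any point of $K_k$ the chain makes a basic move with probability at least some $c_k>0$. Consequently
$$\mathbf P(X_t\in A\mid\mathcal F_{t-1})\le(1-c_k)1_A(X_{t-1})+(B+q(0))|A|.$$
By the strong law for bounded martingale differences, the upper frequency of visits to $A$ is at most $(B+q(0))|A|/c_k$. By the weak convergence in Theorem 2, the upper frequency of visits to $S\setminus K_k$ is at most $\pi(S\setminus K_{k-1})$.

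Lusin's theorem gives a continuous function, with the same bound as $f$, that equals $f$ on $K_k$ outside a set $A$ of arbitrarily small Lebesgue measure. We apply case (a) to it, let $|A|\to0$, and then let $k\to\infty$.

Finally, suppose $|f|\le V$. Truncation of $f$ at $\pm k$ changes it by at most $V-\min(V,k)$. The averages of the latter function converge to its $\pi$-expectation, which tends to zero as $k\to\infty$. □

**Corollary 3** *If $\pi$ is regular and Lipschitz on $S$, the LH chain satisfies (3) with a constant that does not depend on the adaptation.*

**Proof.** Taking expectations in (5) gives the required bound on $\mathbf E\omega_j$. □

## 4 Proof of Theorem 2

We first show that the visits to $K_j$ are distributed in the right proportions. We then use this to control the excursions outside $K_j$.

Throughout, $j$ is so large that $\pi(K_j)\ge1/2$, and $\pi_j=\pi(\cdot\mid K_j)$. Put $\rho(x,x')=|\hat x-\hat x'|$. Let $\|f\|_j$ be the sum of the supremum of $|f|$ and the $\rho$-Lipschitz constant of $f$ on $K_j$. For $x,x'\in K_j$ and $y\in S$ we have
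$$p(x,y)\le e^{C\rho(x,x')}p(x',y),\qquad p(x,y)\le Cj^{d+3}p(x',y).\tag{6}$$
The first bound holds because $\log q$ is Lipschitz. The second follows from $1+|y-x'|^2\le2(1+|y-x|^2)(1+|x-x'|^2)$ and $\pi(x')/\pi(x)\le j^2$. If also $y\in K_j$, then
$$p(x,y)\ge c\,j^{-d-2}\pi(y).\tag{7}$$

A $\pi$-irreducible Metropolis kernel is Harris recurrent [Tierney 1994, Corollary 2]. Hence the chain with kernel $P$, started anywhere in $S$, almost surely visits $K_j$.

**Lemma 4** *Let $M$ be a $\pi$-invariant transition probability that maps $K_j$ into itself and is the identity outside $K_j$. Put $R=\beta P+(1-\beta)M$. Let $F$ be a bounded function with values in a Euclidean space, vanishing outside $K_j$, with $\pi(F)=0$. Then the equation $g-Rg=F$ has a solution with*
$$\|g\|_\infty\le Cj^{d+2}\|F\|_\infty.$$
*The solutions for two pairs $(M,F)$ and $(M',F')$ satisfy*
$$\|g-g'\|_\infty\le Cj^{2d+4}\Big(\|F-F'\|_\infty+\|F\|_\infty\sup_x\|M(x,\cdot)-M'(x,\cdot)\|\Big),$$
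*where the last norm is total variation. If $M$ is the identity and $F$ is real, then $\|g\|_j\le Cj^{d+2}\|F\|_j$.*

**Proof.** Let $\Pi(x,\cdot)$ be the distribution of the first position in $K_j$, at a time $\ge0$, of the $P$-chain started at $x$. Outside $K_j$ we have $R\Pi=\Pi$. Let $T$ be the restriction of $R\Pi$ to $K_j$. Cancelling the contribution of $S\setminus K_j$ in $\pi R\Pi=\pi\Pi$ shows that $T$ preserves $\pi_j$.

By (7), $T(x,\cdot)\ge\delta\pi_j$ with $\delta=cj^{-d-2}$. So $T$ contracts the supremum norm of $\pi_j$-centred functions by the factor $1-\delta$. Put $g_0=\sum_{k\ge0}T^kF$ and $g=\Pi g_0$. This solves the equation, and $\|g\|_\infty\le\|F\|_\infty/\delta$. The second bound follows from
$$(I-T')(g_0'-g_0)=F'-F+(T'-T)g_0.$$

If $M$ is the identity, the equation on $K_j$ reads
$$g(x)=\frac{F(x)}{\beta a(x)}+\int_S\frac{p(x,y)}{a(x)}g(y)\,dy,\qquad a(x)=\int_Sp(x,y)\,dy\ge\delta .$$
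Let $\rho(x,x')\le1$. By (6), replacing $x$ by $x'$ changes $a(x)$ and $p(x,y)/a(x)$ by factors $1+O(\rho(x,x'))$. This gives the Lipschitz bound for such pairs. For the other pairs it follows from the supremum bound. □

For a function $f$ on $K_j$, let $\Sigma_j(f)$ be the maximum of
$$\Big|\sum_t\big(f(X_{t-1})-\pi_j(f)\big)1_{K_j}(X_{t-1})\Big|$$
over the initial segments of epoch $j$. Let $N_l$ be the number of cells of level $l$ in that epoch.

**Proposition 5** *Assume (i) and (ii), and let $\|f\|_j\le1$. There is a random variable $\xi\ge0$ with $\mathbf E\xi^2\le2^j$ such that, for $0\le L\le j$,*
$$\Sigma_j(f)\le Cj^{d+2}\Big(\xi+2^{j-L}+j\,\omega_j\Big(\sum_{l=0}^L4^{-l}N_l\Big)^{1/2}\Big).\tag{8}$$

**Proof.** Apply Lemma 4 with $M=I$ and $F=(f-\pi_j(f))1_{K_j}$. We obtain $F=\beta(g-Pg)$, where $\|g\|_\infty$ and $\|g\|_j$ are at most $\lambda=Cj^{d+2}$. Let $I_t$ be the indicator of a basic step, and put $\Delta_t=g(X_t)-g(X_{t-1})$. Then
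$$F(X_{t-1})=\big[I_t\Delta_t-\beta(Pg-g)(X_{t-1})\big]-\Delta_t+(1-I_t)\Delta_t .$$
By (i), the brackets are martingale differences bounded by $4\lambda$. Doob's inequality accounts for them by the term $\xi$. The second terms telescope.

For the third terms, choose a point in each cell. Let $g_l$ be constant on each cell of level $l$, with the value of $g$ at the chosen point. Then $|g-g_l|\le C\lambda2^{-l}$ on $K_j$. Hence
$$g_L=g_0+\sum_{l=1}^L(g_l-g_{l-1})=\sum_Ah_A1_A,\qquad |h|^2\le C\lambda^2\sum_{l=0}^L4^{-l}N_l .$$
If $e$ is the coordinate vector of the cell of level $-1$, then
$$g_L(y)-g_L(x)=(j+2)\langle eh^T,\varphi(x,y)\rangle .$$
So the increments of $g_L$ over the non-basic steps add up to at most $(j+2)|h|\omega_j$ in absolute value. Replacing $g$ by $g_L$ in these steps costs at most $C\lambda2^{j-L}$. □

**Proof of Theorem 2.** We always have $N_l\le Cj^{d+1}2^{l(d+1)}$. Take $L=\lfloor2(1-\theta)j/(d+1)\rfloor$ in (8), so that $2^{L(d-1)/2}2^{\theta j}\le2^{j-L}$. The term $\xi$ is eventually at most $j2^{j/2}$, by Chebyshev's inequality and the Borel–Cantelli lemma. Hence there is $\theta'<1$ such that every deterministic sequence $(f_j)$ satisfies
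$$\Sigma_j(f_j)=O(2^{\theta'j})\,\|f_j\|_j\quad\text{almost surely.}\tag{9}$$

Call step $t$ *active* if $X_{t-1}\in K_{j(t)}$. The first step is active. Inactive steps follow the kernel $R=\beta P+(1-\beta)I$, so Harris recurrence gives infinitely many active steps. We claim that almost surely
$$\sum_{t\le n,\ t\text{ inactive}}V(X_{t-1})=o(n).\tag{10}$$

For an active step $t$, let $\ell_t$ be the sum of $V(X_{s-1})$ over the inactive steps $s$ between $t$ and the next active step. Put $\zeta_t=\min(2^{-j(t)}\ell_t,1)$.

Let $(Z_k)$ be a Markov chain with kernel $R$. When it starts in $K_j$, let $\ell$ be the sum of $V(Z_k)$ over the times $k\ge1$ before its first return to $K_j$. Define
$$G_{j,i}(x)=\mathbf E_x\min(2^{-j}\ell,1)^i,\qquad x\in K_j,\quad i=1,2.$$
Only basic steps can leave $K_j$ during epoch $j$, and the sets $K_j$ increase. Therefore an active step $t$ of epoch $j$ satisfies
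$$\mathbf E(\zeta_t^i\mid\mathcal F_{t-1})\le G_{j,i}(X_{t-1}).$$

Conditioning on the first step shows that $G_{j,i}(x)=\int_{S\setminus K_j}p(x,y)h(y)\,dy$ for some $h\ge0$. So (6) gives $\|G_{j,i}\|_j\le Cj^{d+3}\pi_j(G_{j,i})$. By (9), almost surely for all large $j$,
$$\sum_{t\text{ active},\ j(t)=j}\mathbf E(\zeta_t^i\mid\mathcal F_{t-1})\le2^j\pi_j(G_{j,i})\le2^{j+1}\pi(G_{j,i}1_{K_j}).\tag{11}$$

To estimate the right side, take $(Z_k)_{k\in\mathbb Z}$ stationary. On $\{Z_0\notin K_j\}$ let $\Lambda_j$ be the sum of $V$ over the excursion from $K_j$ that contains time $0$. Decomposing according to the last visit to $K_j$, as in Kac's formula, gives
$$\pi(G_{j,i}1_{K_j})=\mathbf E\big[V(Z_0)\Lambda_j^{-1}\min(2^{-j}\Lambda_j,1)^i;\ Z_0\notin K_j\big].$$
For $i=1$ this yields
$$2^j\pi(G_{j,1}1_{K_j})\le\pi(V1_{S\setminus K_j})\to0.$$
For $i=2$ put $y_j=2^{-j}\Lambda_j$. As long as $Z_0\notin K_{j+1}$ we have $y_{j+1}\le y_j/2$, because the excursions shrink. Thus
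$$\sum_j2^j\pi(G_{j,2}1_{K_j})=\mathbf E\Big[V(Z_0)\sum_{j:\,Z_0\notin K_j}\min(y_j,1/y_j)\Big]\le4\pi(V).$$

Along the successive active steps, the variables $\zeta_t-\mathbf E(\zeta_t\mid\mathcal F_{t-1})$ are bounded martingale differences. By (11) with $i=2$, their conditional variances are almost surely summable. Their series therefore converges almost surely [Hall and Heyde 1980, Chapter 2]. Together with (11) for $i=1$, this shows that the sum of the $\zeta_t$ over epoch $j$ tends to zero. Eventually no $\zeta_t$ is truncated, so the sum of the $\ell_t$ over epoch $j$ is $o(2^j)$. This proves (10).

Now let $f$ be either $V$ or a bounded Lipschitz function of $\hat x$. Then $\|f\|_j$ grows at most polynomially, and $\pi_j(f)\to\pi(f)$. Since $V\ge1$, (10) also shows that the inactive steps have density zero. Summing (9) over the epochs gives $\bar f_n\to\pi(f)$. Countably many bounded Lipschitz functions determine weak convergence, so the first assertion follows.

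For (3), note that $K_j=S$ for large $j$, and that $N_l\le C2^{ld}$ because $\log\pi$ is Lipschitz on $S$. Put $D=\max(d,2)$ and take $L=\lfloor j/D\rfloor$ in (8). We obtain $\mathbf E\Sigma_j(f)\le Cj^{3d+9}2^{j(1-1/D)}$. Summation over the epochs gives (3). □

## 5 Comparison with the traditional acceptance rules

We first consider slow adaptation, where the correction ought to do nothing.

**Theorem 6** *Let the target density be arbitrary. Suppose that $Q_t$ is the law of $X_{t-1}+Z$, where $Z$ has a symmetric $\mathcal F_{t-1}$-measurable distribution $\nu_t$. Assume that $\sum_{t\le n}\|\nu_{t+1}-\nu_t\|=O(\sqrt n)$ almost surely. Then almost surely $r_t\equiv1$ for all large $t$.*

**Proof.** Fix a large epoch $j$, and let $\tau$ be its first step with $|W_\tau|>b_j$, if there is one. A step $t<\tau$ of the epoch follows $R_t=\beta P+(1-\beta)M_t$. Here $M_t$ is the Metropolis kernel with increments $\nu_t$ and moves restricted to $K_j$.

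The conditional mean of the increment of $W$ in such a step is $F_t(X_{t-1})$, where
$$F_t(x)=(1-\beta)1_{K_j}(x)\int\varphi(x,y)M_t(x,dy).$$
Since $M_t$ is $\pi$-reversible and $\varphi$ is antisymmetric, $\pi(F_t)=0$. Let $g_t$ be the solution given by Lemma 4, and write
$$F_t(X_{t-1})=[g_t(X_t)-R_tg_t(X_{t-1})]+[g_t(X_{t-1})-g_t(X_t)].$$

We sum the second brackets by parts. It follows that, up to time $\tau$, the matrix $W$ is a martingale with increments bounded by $Cj^{d+2}$, plus a remainder of norm at most
$$Cj^{2d+4}\Big(1+\sum_{t<2^j}\|\nu_{t+1}-\nu_t\|\Big)=o(b_j).$$
By Doob's inequality, the stopped martingale reaches norm $b_j/2$ with probability at most $Cj^{2d+4}2^j/b_j^2$. This is summable in $j$, so almost surely only finitely many epochs contain such a step $\tau$. □

**Remark 3** The AM proposal has $\nu_t=N(0,C_t)$, where $C_t=s_d(\mathrm{Cov}(X_0,\dots,X_{t-1})+\varepsilon I_d)$ for large $t$ and $s_d,\varepsilon>0$. It satisfies the hypothesis for every target. Indeed, the matrices $A_t=(t-1)C_t$ increase, and a comparison of Gaussian densities gives
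$$\|\nu_{t+1}-\nu_t\|\le\log(\det A_{t+1}/\det A_t)+C/t.$$
Adaptive moves end in $K_{j(t)}$, and the Cauchy increments are eventually shorter than $t^2$. Hence $|X_t|=O(t^3)$, and the sum is $O(\log n)$.

We turn to proposals that do need a correction. Let $\pi$ be regular. Suppose that $Q_t$ has the density $q_t(X_{t-1},\cdot)$ on $S$, where $q_t$ is an $\mathcal F_{t-1}$-measurable function on $S\times S$ with
$$1/B\le q_t\le B,\qquad\int_Sq_t(x,y)\,dy\le1.\tag{12}$$
Let $r:S\times S\to[B^{-2},B^2]$ be a fixed measurable function with $r(x,y)r(y,x)=1$. Put $\alpha(x,y)=\min(1,r(x,y)\pi(y)/\pi(x))$, with $\alpha=0$ for $y\notin S$. Define
$$\gamma_t=\sup_{x,y}|q_{t+1}(x,y)-q_t(x,y)|+\sup_{x,y}\Big|\frac{q_t(y,x)}{q_t(x,y)}-r(x,y)\Big|.$$
The algorithm knows neither $q_t$ nor $r$.

**Theorem 7** *Let $\pi$ be regular and assume (12). Then almost surely*
$$\limsup_{n\to\infty}\frac1n\sum_{t\le n,\ t\text{ adaptive}}(\alpha_t-\alpha)^2(X_{t-1},Y_t)\ \le\ C\limsup_{n\to\infty}\frac1n\sum_{t\le n}\gamma_t^2,\tag{13}$$
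*where $C$ depends only on $\pi$, $\beta$ and $B$.*

**Proof.** Constants may now depend on $B$. We ignore the finitely many epochs with $K_j\ne S$. Integrals are over $S$, sums are over $t\le n$, and statements involving $o(n)$ hold almost surely. Put
$$u_t=\log(r_t/r),\qquad e_t(x)=\int\min(u_t(x,y)^2,1)\,dy,\qquad E_t=\int e_t(x)\,dx.$$
The function $u_t$ is antisymmetric. Within epoch $j$ we have $\|u_{t+1}-u_t\|_\infty\le2\eta_j$. The $O(\log n)$ changes of epoch will not matter, because the quantities summed below are bounded.

Step $t$ follows a kernel $P_t$ whose moves have the density $p_t=\beta p+(1-\beta)q_t\alpha_t$. This density lies between $c$ and $C$ on $S\times S$. Hence $P_t$ has a unique invariant distribution, with a density $\mu_t$ between $c$ and $C$. Also $P_te_t\le(1-c)e_t+CE_t$. The martingale strong law and the slow variation of $e_t$ then give
$$\sum e_t(X_{t-1})=\sum e_t(X_t)+o(n)\le C\sum E_t+o(n).\tag{14}$$
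Since $(\alpha_t-\alpha)^2\le\min(u_t^2,1)$, it suffices to prove
$$\sum E_t\le C\sum\gamma_t^2+o(n).\tag{15}$$
For a constant $A\ge1$, to be chosen below, define
$$F_t(x)=(1-\beta)\int q_t(x,y)\alpha_t(x,y)\min(u_t(x,y),A)\,dy.$$
We estimate $F_t$ along the path and under $\mu_t$, and then compare the two estimates.

*The estimate along the path.* Let $\chi_t$ be the indicator of an adaptive move. Summing (4) and using $\Psi\ge0$ gives $\sum\chi_t\log r_t(X_{t-1},Y_t)\le o(n)$.

Next, $\sum\chi_tw(X_{t-1},Y_t)=o(n)$ for every bounded antisymmetric measurable $w$. If $w$ is constant on products of dyadic cubes of a fixed size, the contribution of epoch $j$ is $O(j\omega_j)=o(2^j)$. A general $w$ can be approximated in $L^1(S\times S)$ by such functions $w'$. By (12) and Theorem 1(b), the upper average of $\chi_t|w-w'|(X_{t-1},Y_t)$ is at most $C\|w-w'\|_1$.

Taking $w=\log r$, we get $\sum\chi_t\min(u_t(X_{t-1},Y_t),A)\le o(n)$. These terms have bounded conditional second moments, because $\alpha_t\le Ce^{u_t}$. The martingale strong law gives
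$$\sum F_t(X_{t-1})\le o(n).\tag{16}$$

*The estimate under $\mu_t$.* Write $u=u_t$. Consider the flows
$$J_0(x,y)=\beta\mu_t(x)p(x,y),\qquad J_1(x,y)=(1-\beta)\mu_t(x)q_t(x,y)\alpha_t(x,y),$$
and the antisymmetric functions
$$v(x,y)=\log\frac{\mu_t(x)\pi(y)}{\mu_t(y)\pi(x)},\qquad z(x,y)=\log\frac{q_t(y,x)}{r(x,y)q_t(x,y)}.$$
We have $|v|\le v_0$ for a constant $v_0$. Moreover $|z|\le C\gamma_t$ and $e^z\le B^4$. Choose $A=v_0+B^4+1$. The form of the acceptance probabilities gives
$$J_0(x,y)=e^{v}J_0(y,x),\qquad J_1(x,y)=e^{u+v-z}J_1(y,x),$$
where $u,v,z$ are evaluated at $(x,y)$.

The function $v$ is a difference of values of a single function, so invariance of $\mu_t$ implies $\iint(J_0+J_1)v=0$. Therefore
$$\mu_t(F_t)=\iint J_0v+\iint J_1\,(\min(u,A)+v).$$
Pairing $(x,y)$ with $(y,x)$ shows that the first integral is at least $c\iint v^2$.

We pair the points in the second integral too. If $|u|\le A$, both flows $J_1$ lie between two positive constants. By the mean value theorem, the pair contributes $k(u+v-z)(u+v)$ with $c\le k\le C$. This is at least $c(u+v)^2-C\gamma_t^2$. If $u>A$, the pair contributes
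$$J_1(x,y)\big(A+v-e^z(u+v)e^{-(u+v)}\big)\ge J_1(x,y)\ge c.$$
Since $u^2\le2v^2+2(u+v)^2$, we conclude that
$$\mu_t(F_t)\ge cE_t-C\gamma_t^2.\tag{17}$$

*The comparison.* For bounded $F$, the equation $g-P_tg=F-\mu_t(F)$ has a unique bounded solution with $\int g=0$. It satisfies
$$|g(x)|\le C(|F(x)|+\|F\|_1).\tag{18}$$
Indeed, $P_t(x,\cdot)\ge c\mu_t$. So $P_t$ is a strict contraction on $\mu_t$-centred functions, both in the supremum norm and in $L^1(\mu_t)$. This gives existence, uniqueness and $\|g\|_1\le C\|F\|_1$. Solving the equation for $g(x)$ then gives (18).

Let $g_t$ be the solution for $F_t$. For bounded $a$, the map $u\mapsto\min(1,e^{u+a})\min(u,A)$ is bounded and Lipschitz, and vanishes at zero. Thus $|F_t|\le C\sqrt{e_t}$, and within epoch $j$
$$|F_{t+1}-F_t|\le C(\gamma_t\sqrt{e_t}+\eta_j),\qquad|p_{t+1}-p_t|\le C(\gamma_t+\eta_j).$$
The difference $g_{t+1}-g_t$ solves the equation for $P_{t+1}$ with $F=F_{t+1}-F_t+(P_{t+1}-P_t)g_t$. Two applications of (18) give
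$$|g_{t+1}-g_t|\le C\gamma_t\big(\sqrt{e_t}+\sqrt{E_t}\big)+C\eta_j.$$
Summation by parts and the martingale strong law give
$$\sum\big(F_t(X_{t-1})-\mu_t(F_t)\big)=\sum(g_{t+1}-g_t)(X_t)+o(n).$$
Combining these facts with (16) and (17), we obtain
$$c\sum E_t\le C\sum\gamma_t\big(\sqrt{e_t(X_t)}+\sqrt{E_t}\big)+C\sum\gamma_t^2+o(n).$$
Young's inequality and (14) now yield (15). □

**Corollary 8** *Let $\pi$ be regular, and denote the left side of (13) by $\mathcal D^2$.*

*(a) Suppose that the adaptive candidates come from a fixed Markov density $q_*(x,y)$, bounded above and below on $S\times S$. Then $\mathcal D=0$ when $\alpha$ is its Metropolis–Hastings acceptance probability.*

*(b) Suppose that they come from the regularized AP proposal, with covariance $s_d(\mathrm{Cov}(X_{t-H},\dots,X_{t-1})+\varepsilon I_d)$, where $H\ge2$ and $\varepsilon>0$. Then $\mathcal D\le C/H$ for $\alpha(x,y)=\min(1,\pi(y)/\pi(x))$, with $C$ independent of $H$.*

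*(c) Let $Q_t=N(X_{t-1},C_t)$, and let $\Gamma$ be a measurable field of covariances on $S$. Suppose that $C_t$ and $\Gamma$ take values in a fixed compact set of positive definite matrices. Let $\alpha$ be the Metropolis–Hastings acceptance probability for the proposal $N(x,\Gamma(x))$. Then, with $C$ depending also on the compact set,*
$$\mathcal D^2\le C\limsup_{n\to\infty}\frac1n\sum_{t\le n}\|C_t-\Gamma(X_{t-1})\|^2.$$

*In all three cases the strong law holds for every bounded measurable function.*

**Proof.** In (a) take $r(x,y)=q_*(y,x)/q_*(x,y)$, so that $\gamma_t=0$.

For covariances in a compact set of positive definite matrices, the Gaussian densities satisfy (12) and are Lipschitz in the covariance. In (b) such a set can be chosen independently of $H$, and the covariance changes by at most $C/H$ in a step. We take $r=1$. In (c) let $q_t(x,\cdot)$ be the density of $N(x,C_t)$ at $x=X_{t-1}$, and that of $N(x,\Gamma(x))$ at all other $x$. The last assertion is Theorem 1(b). □

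**Remark 4** In case (b) the AP proposal itself need not be changed. Let $\phi_t$ be the density of its increments. For small $\beta$, independent of $H$, we have $\phi_t\ge2\beta q$ on $S-S$, and the AP candidate misses $S$ with probability at least $\beta$. Draw every candidate from the AP proposal. If it falls in $S$, declare the step basic with probability $\beta q/\phi_t$, evaluated at the increment. The result is an LH chain with $q_t(x,y)=(\phi_t-\beta q)(y-x)/(1-\beta)$ on $S$. So the bias of AP is removed by a change in the acceptance probability alone.

## Appendix

The following example shows that the exponent in (3) cannot be improved when $d\ge2$. Its device of hidden random signs is familiar from nonparametric statistics; compare [Robins and Ritov 1997].

**Example.** Let $\pi$ be uniform on $S=[0,1]^d$, and let basic steps occur as before. Before step $t$ the adaptation selects a sign $s_t$, and the adaptive candidate has the distribution $N(X_{t-1},\sigma_{s_t}^2I_d)$. Let $a_\pm(x)$ be the probability, given the sign, that a step from $x$ produces a candidate in $S$. Take $\sigma_-=1$, and fix $\sigma_+$ so large that $a_--a_+\ge c>0$ on $S$.

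Consider any acceptance rule, possibly randomized, that never leaves $S$. It may use $\pi$ and all candidates, signs and step types seen so far. If the signs are independent fair coins, there is no adaptation, and the Metropolis rule accepts every candidate in $S$. Call the rule *faithful* if in this situation the expected number of rejected candidates in $S$ during the first $n$ steps is $o(n)$. The LH rule is faithful by Theorem 6, applied with $\nu_t$ equal to the fixed mixture of the two Gaussians.

**Theorem 9** *For every faithful rule and all large $n$, there are an adaptation of the above form and a 1-Lipschitz function $f$ with $|f|\le1$ such that*
$$\mathbf E|\bar f_n-\pi(f)|\ge c\,n^{-1/d}.$$

**Proof.** Divide $S$ into $m^d$ equal cubes, where $m=\lceil(n/\delta)^{1/d}\rceil$ and $\delta>0$ is a small constant. Give each cube $Q$ an independent fair sign $s_Q$. Put
$$f(x)=s_Q\,\mathrm{dist}(x,\partial Q),\qquad x\in Q.$$
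This function is 1-Lipschitz and bounded by $1/m$. The mean of $\pi(f)$ over the signs is zero.

The adaptation uses $s_Q$ in the step that immediately follows the first entrance to $Q$, and a fresh coin at all other times. The initial cube counts as already visited. Each $s_Q$ is used at most once. So, after averaging over the $s_Q$, the observed process has exactly the law that it has with independent fair signs. All expectations below include this averaging.

A *round* starts at time $0$ and at each time $t$ with $Y_t\in S$, and lasts until the next round starts. The chain is constant during a round. Suppose that a round starts at time $t$ in the state $x$. Given the history and $s_{t+1}$, its expected length is
$$1+\frac{1-a_{s_{t+1}}(x)}{\bar a(x)}\le C,\qquad \bar a=\tfrac12(a_++a_-).$$

Call the round *fresh* if it starts with a move into an unvisited cube $Q$. Then $s_{t+1}=s_Q$. Given the observed history up to time $t$, the expected sum of $f$ over the round is
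$$\frac{a_-(x)-a_+(x)}{2\bar a(x)}\,\mathrm{dist}(x,\partial Q)\ \ge\ c\,|f(Y_t)|.$$

Every other round, except the first, starts with a rejection in $S$ or with a candidate in a visited cube. The candidate densities lie between $c$ and $C$ on $S$, and the cubes visited before time $n$ have volume at most $n/m^d\le\delta$. By faithfulness, the expected number of such rounds before time $n$ is at most $C\delta n+o(n)$. Each contributes at least $-C/m$ in conditional expectation.

The lower bound on the candidate densities also gives
$$\mathbf E\sum_{1\le t<n}1_S(Y_t)|f(Y_t)|\ge cn/m.$$
The non-fresh rounds account for at most $(C\delta n+o(n))/m$ of this sum. The part of the last round beyond time $n-1$ has bounded expected length. Altogether
$$\mathbf E(\bar f_n-\pi(f))\ge(c-C\delta-o(1))/m.$$
Choose $\delta$ so small that $C\delta\le c/2$. For large $n$, some fixed choice of the signs $s_Q$ then gives the asserted bound. □
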